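\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{{\it(\roman{enumi})}}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\hyp}[2]{{}_0\mathrm{F}_1(#1;#2)}
\newcommand{\res}{\operatorname{res}}

\title{Shortest determinantal formulas for the ordered roots of
complex non-central Wishart matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Up to a standard factor, the density of the $k$th largest eigenvalue of a
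non-singular $m\times m$ complex non-central Wishart matrix with identity
covariance is a sum of determinants $\det(Y_j(\lambda_i))$ in the
non-centrality eigenvalues $\lambda_1,\ldots,\lambda_m$. The one-term formula
conjectured by Vidunas and Takemura for $k=1$ is proved for all $m$. For
$1<k<m$, the least possible number of terms is shown to be $\max(k,m+1-k)$ with
arbitrary complex functions $Y_j$, and $m-1$ with real ones. For the joint
density of $q$ ordered eigenvalues, the least number of complex terms is found
within a factor $m$ in all cases, and exactly for almost all choices of the
$q$ indices when $q$ is fixed and $m\to\infty$.
\end{abstract}

\section{Introduction}

The ordered eigenvalues, or {\em roots}, of a Wishart matrix are basic
statistics of multivariate analysis. In the complex non-central case they are
also the gains of the eigenmodes of a multi-antenna channel with Rician fading
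(Kang and Alouini \cite{KA}, Jin et al.\ \cite{JMGC}). This paper asks how
short the determinantal formulas for their densities can be.

Let $X$ be an $n\times m$ matrix, $n\ge m$, with independent circularly
symmetric complex Gaussian entries of variance $1$ and with mean matrix $M$.
Let $\ell_1>\cdots>\ell_m$ be the roots of $X^*X$, and let
$\lambda_1,\ldots,\lambda_m$ be the eigenvalues of $M^*M$. After a fixed front
factor is removed, the marginal distributions of the roots can be written as
\begin{equation}\label{eq:sum}
\sum_{\nu=1}^{r}\det\big(Y_{\nu,j}(\lambda_i)\big)_{i,j=1}^m .
\end{equation}
Kang and Alouini \cite{KA} expressed the distribution function of $\ell_1$ by
one determinant, and differentiation gives its density with $r=m$. Formulas
for the other roots are due to Khatri \cite{Khatri}, Jin et al.\ \cite{JMGC}
and Zanella et al.\ \cite{ZCW}. For example, the distribution function of
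$\ell_k$ in \cite{JMGC} has $\sum_{j<k}\binom mj$ terms.

Vidunas and Takemura \cite{VT} derived a holonomic system for the density of
$\ell_1$. Its structure led them to conjecture an explicit formula for this
density with $r=1$, which they verified for $m\le3$. They also noted that the
determinantal solutions of their system form a variety resembling a
Grassmannian \cite[Remark 3.1]{VT}. We prove the conjecture, and then show how
far this kind of shortening can go. Among single roots, only $\ell_1$ and
$\ell_m$ have a one-term density. Already $\ell_2$ needs $m-1$ terms when
$m\ge3$, whatever functions $Y_{\nu,j}$ are used, if the formula is to hold
identically in the $\lambda_i$.

The least $r$ turns out to be the rank of an alternating tensor attached to a
monomial. Related ranks of monomials are known. The Waring rank was found by
Carlini, Catalisano and Geramita \cite{CCG}, after Ranestad and Schreyer
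\cite{RS} had treated equal exponents; the real binary case is in \cite{BCG}.
For ordinary tensor rank, see \cite{CCDJW,ZHQ} for the binary case and the
recent preprint \cite{Perm} for the squarefree monomial (the permanent tensor).
These ranks bound the alternating rank only from above, so the lower bounds
needed here do not follow from them. Alternating rank in general is studied by
Arrondo et al.\ \cite{ABMM}. The tensor attached to $\ell_2$ is a tangent
vector to a Grassmannian; such vectors are classified in \cite{GS}.

The results are stated in Section \ref{sec:main}, and the formula conjectured
in \cite{VT} is recalled in Section \ref{sec:conj}. Section \ref{sec:proofs}
contains the proofs. Section \ref{sec:small} completes the complex count for
$m\le5$ and says what remains open.

\section{Setting and results}

Put $a=n-m$, $\Delta(t)=\prod_{i<j}(t_i-t_j)$, and
\[
f(t,y)=t^ae^{-t}\,\hyp{a+1}{ty},\qquad
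\hyp{c}{z}=\sum_{l=0}^\infty\frac{z^l}{(c)_l\,l!}.
\]
In a determinant written as a list of columns, the row index is
$i=1,\ldots,m$. The letter $\KK$ stands for $\RR$ or $\CC$.

\subsection{The density functions}

The joint density of all the roots on $t_1>\cdots>t_m>0$ is \cite{James,KA}
\begin{equation}\label{eq:joint}
\kappa(\lambda)\,\Delta(t)\det\big(f(t_1,\lambda_i),\ldots,f(t_m,\lambda_i)\big),
\qquad
\kappa(\lambda)=\frac{e^{-\lambda_1-\cdots-\lambda_m}}{(a!)^m\,\Delta(\lambda)}.
\end{equation}
Let $K=\{k_1<\cdots<k_q\}$ be a non-empty proper subset of $\{1,\ldots,m\}$,
and fix $x_1>\cdots>x_q>0$. Integrating (\ref{eq:joint}) over the other roots
gives the density of $(\ell_{k_1},\ldots,\ell_{k_q})$ at $(x_1,\ldots,x_q)$.
We write it as $\kappa(\lambda)\cR_K(\lambda)$. For $K=\{k\}$ we write $\cR_k$
and $x=x_1$, so that $\cR_1$ is the function $\cR_{n,m}$ of \cite{VT}. We also
write $\Pr(\ell_k\le x)=\kappa(\lambda)\cF_k(\lambda)$.

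The {\em gaps} of $K$ are
\[
d_p=k_{p+1}-k_p-1\qquad(0\le p\le q),\qquad k_0=0,\quad k_{q+1}=m+1.
\]
Their sum is $N=m-q$. The gap $d_p$ counts the roots in the interval
$I_p=(x_{p+1},x_p)$, where $x_0=\infty$ and $x_{q+1}=0$.

Fix any non-empty open interval $\Omega\subset(0,\infty)$. For an
anti-symmetric function $R$ on $\Omega^m$, let $r_\KK(R)$ be the least $r$
such that $R$ equals a sum (\ref{eq:sum}) on $\Omega^m$ for some functions
$Y_{\nu,j}\colon\Omega\to\KK$. These functions need no regularity, and they
may depend on $n$ and the $x_p$ in any way. Constant coefficients are absorbed
in them. Let $\underline r(R)$ be the least $r$ such that $R$ is a pointwise
limit of such sums with $r$ complex terms.

\subsection{Main results}\label{sec:main}

The first theorem settles the case of a single root.

\begin{theorem}\label{th:one}
Each of $\cR_1$ and $\cR_m$ is a single real determinant. For $1<k<m$, every
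$n\ge m$ and every $x>0$:
\begin{enumerate}
\item $r_\CC(\cR_k)=\max(k,m+1-k)$;
\item $r_\RR(\cR_k)=m-1$;
\item $\underline r(\cR_k)=\min(k,m+1-k)$;
\item $r_\CC(\cF_k)=\max(k,m+2-k)$.
\end{enumerate}
\end{theorem}

For a general $K$, let $d$ be the least positive gap, and put
\[
\rho(K)=\frac1{d+1}\prod_{p=0}^q(d_p+1).
\]

\begin{theorem}\label{th:joint}
For every $n\ge m$ and all $x_1>\cdots>x_q>0$:
\begin{enumerate}
\item We have
\[
\max\Big(N+1-d,\;\frac{d+1}{N+1}\,\rho(K)\Big)\le r_\CC(\cR_K)\le\rho(K).
\]
\item If at most two gaps are positive, then $r_\CC(\cR_K)=\rho(K)$. One
determinant suffices if and only if the complement of $K$ consists of
consecutive integers.
\item If $d_b\ge N/2$ for some $b$, then
$\underline r(\cR_K)=\prod_{p\ne b}(d_p+1)$.
\end{enumerate}
\end{theorem}

The upper bound is also exact when all positive gaps are large.

\begin{theorem}\label{th:large}
If $d_b\ge2$, then
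\begin{equation}\label{eq:large}
r_\CC(\cR_K)\ge\frac{\prod_{p\ne b}(d_p+1)}{1+N\exp\big(-d_b^2/(6N)\big)}.
\end{equation}
Consequently
\[
r_\CC(\cR_K)=\rho(K)\qquad\text{whenever}\quad d^2\ge6(q+1)\,m\log m.
\]
For fixed $q$, the proportion of $q$-element sets $K$ satisfying this
condition tends to $1$ as $m\to\infty$.
\end{theorem}

These theorems are proved in \S\ref{sec:one}, \S\ref{sec:joint} and
\S\ref{sec:large}. They concern sums of the form (\ref{eq:sum}). They make no
claim about other kinds of formulas, such as integrals of determinants.

\subsection{The conjectured formula}\label{sec:conj}

Following \cite{VT}, define for integers $c\ge1$ and $j\ge2$
\begin{align*}
G_{c,2}(x,y)={}&c\;\hyp{c}{xy}+y\;\hyp{c+1}{xy}\\
&+(x-y-c+1)\,e^y\int_y^\infty e^{-t}\,\hyp{c+1}{xt}\,dt,\\
G_{c,j+1}(x,y)={}&\big(-y\,\partial_y^2-(c-j+1)\,\partial_y+x+j\big)\,G_{c,j}(x,y).
\end{align*}
The next statement is Conjecture 2.4 of \cite{VT}. It is proved in
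\S\ref{sec:conjproof}.

\begin{theorem}\label{th:conj}
For all $n\ge m\ge2$,
\[
\cR_1=C(x)\det\big(\hyp{a+1}{x\lambda_i},\,G_{a+2,2}(x,\lambda_i),\,\ldots,\,
G_{a+m,m}(x,\lambda_i)\big),
\]
where
\[
C(x)=\frac{(n-m+1)\,x^{mn-\binom m2-1}\,e^{-mx}}{\prod_{k=1}^m(n-k+1)^k}.
\]
\end{theorem}

\subsection{Auxiliary integrals}

Put $\pi(t)=(x_1-t)\cdots(x_q-t)$ and $f_p(y)=f(x_p,y)$ for $1\le p\le q$.
Define
\[
B_{j,p}(y)=\int_{I_p}(x_1-t)^{j-1}\,\pi(t)\,f(t,y)\,dt
\qquad(1\le j\le N,\ 0\le p\le q).
\]
These are entire functions of $y$, since
$|\hyp{a+1}{ty}|\le e^{2\sqrt{t|y|}}$. For $z=(z_0,\ldots,z_q)$ let
$B_j^z=\sum_pz_pB_{j,p}$ and
\[
\cD(z)=\Delta(x_1,\ldots,x_q)\det\big(f_1(\lambda_i),\ldots,f_q(\lambda_i),
B^z_1(\lambda_i),\ldots,B^z_N(\lambda_i)\big).
\]
The following generating function is an instance of Andr\'eief's classical
identity.

\begin{lemma}\label{lm:gen}
We have $\cD(z)=\sum_{|K|=q}z_0^{d_0}\cdots z_q^{d_q}\,\cR_K$.
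\end{lemma}

\begin{proof}
Expression (\ref{eq:joint}) is symmetric in the roots. List $x_1,\ldots,x_q$
first, and call the other roots $t_1>\cdots>t_N$. Without the factor $\kappa$,
the expression becomes
\begin{align*}
&\Delta(x_1,\ldots,x_q)\,\prod_{l=1}^N\pi(t_l)\,
\det\big((x_1-t_l)^{j-1}\big)_{l,j=1}^N\\
&\qquad\times\det\big(f_1(\lambda_i),\ldots,f_q(\lambda_i),
f(t_1,\lambda_i),\ldots,f(t_N,\lambda_i)\big).
\end{align*}
The sum over $K$ is its integral over $t_1>\cdots>t_N>0$, with a weight $z_p$
for each $t_l\in I_p$. Expand the $N\times N$ determinant and use the
anti-symmetry of the other one. This replaces the $N\times N$ determinant by
$\prod_l(x_1-t_l)^{l-1}$, and the domain by $(0,\infty)^N$. Now integrate
column by column.
\end{proof}

\begin{lemma}\label{lm:indep}
The functions $f_p$ and $B_{j,p}$ are linearly independent on $\Omega$.
\end{lemma}

\begin{proof}
A linear relation on $\Omega$ extends to all $y$. It reads
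$\int\hyp{a+1}{ty}\,d\mu(t)=0$, where $\mu$ is $t^ae^{-t}$ times the sum of
point masses at the $x_p$ and a piecewise polynomial density. So all moments
of $\mu$ vanish. Since $\int e^{t/2}\,d|\mu|<\infty$, the Fourier transform of
$\mu$ is analytic in a strip, and hence $\mu=0$. Thus every point mass and
every polynomial piece is zero.
\end{proof}

\section{Proofs and analysis}\label{sec:proofs}

We first translate the problem into multilinear algebra. The exact lower
bounds then come from two separate arguments: an induction that removes one
determinant at a time (\S\ref{sec:one}), and a dimension count in exterior
algebras (\S\ref{sec:large}).

\subsection{Alternating tensors}

Let $E$ and $W$ be $\KK$-vector spaces with bases $e_1,\ldots,e_N$ and
$u_0,\ldots,u_q$. Denote the dual bases by $\epsilon_i$ and $\xi_p$, and put
$V=E\otimes W$. An element $v_1\wedge\cdots\wedge v_N$ of $\Lambda^NV$ is
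called {\em decomposable}. If it is not zero, its {\em support} is the span of
the $v_i$. The {\em rank} of an element of $\Lambda^NV$ is the least number of
decomposable elements that add up to it. Linear maps of $V$ and contractions
with covectors preserve decomposability.

Define a linear map $P\mapsto\omega_P$ from the space $S^NW$ of forms of
degree $N$ in $u_0,\ldots,u_q$ to $\Lambda^NV$ by
\[
\omega_{u^N}=(e_1\otimes u)\wedge\cdots\wedge(e_N\otimes u)\qquad(u\in W).
\]
A polynomial $g\in SW^*$ acts on forms through $\xi_p=\partial/\partial u_p$,
and we write $g\cdot P$ for the result. Let $P^\perp$ be the ideal of all $g$
with $g\cdot P=0$, and let $H_j(P)$ be the dimension of $SW^*/P^\perp$ in
degree $j$. For the monomial $P_K=u_0^{d_0}\cdots u_q^{d_q}$,
\begin{equation}\label{eq:hilb}
P_K^\perp=(\xi_0^{d_0+1},\ldots,\xi_q^{d_q+1}),\qquad
\sum_jH_j(P_K)\,t^j=\prod_{p=0}^q(1+t+\cdots+t^{d_p}).
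\end{equation}

The identity map of $V^*=E^*\otimes W^*$ extends to a surjective homomorphism
of algebras
\[
\theta\colon\Lambda V^*\to\bigoplus_j\Lambda^jE^*\otimes S^jW^*.
\]
If $\phi\in\Lambda^NV^*$ and
$\theta(\phi)=(\epsilon_1\wedge\cdots\wedge\epsilon_N)\otimes g$, then
\begin{equation}\label{eq:pair}
\langle\phi,\omega_P\rangle=\frac{g\cdot P}{N!}.
\end{equation}
It is enough to check this for $P=u^N$ and products of basis covectors, where
it is immediate. In particular $P\mapsto\omega_P$ is injective.

\begin{lemma}\label{lm:reduce}
The number $r_\KK(\cR_K)$ equals the rank of $\omega_{P_K}$ over $\KK$.
Moreover, $\underline r(\cR_K)\ge H_j(P_K)$ for $0\le j\le N$.
\end{lemma}

\begin{proof}
By Lemma \ref{lm:indep} we may identify $e_j\otimes u_p$ with $B_{j,p}$, and
form the space of functions $\cY=\KK f_1\oplus\cdots\oplus\KK f_q\oplus V$.
Identify $Y_1\wedge\cdots\wedge Y_m\in\Lambda^m\cY$ with
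$\det(Y_j(\lambda_i))$. Then
\[
\cD(z)=\Delta(x_1,\ldots,x_q)\;f_1\wedge\cdots\wedge f_q\wedge
\omega_{(z_0u_0+\cdots+z_qu_q)^N}.
\]
By Lemma \ref{lm:gen}, $\cR_K$ is a non-zero real multiple of
$f_1\wedge\cdots\wedge f_q\wedge\omega_{P_K}$. So a decomposition of
$\omega_{P_K}$ gives a sum (\ref{eq:sum}) of the same length.

Conversely, choose a finite set $Z\subset\Omega$ such that restriction
$\cY\to\KK^Z$ is bijective. Restriction to $Z^m$ identifies $\Lambda^m\cY$
with the anti-symmetric functions on $Z^m$. It turns any determinant in
(\ref{eq:sum}) into a decomposable element of $\Lambda^m\cY$. Now contract with
the $q$ covectors that vanish on $V$ and are dual to $f_1,\ldots,f_q$. A sum
(\ref{eq:sum}) equal to $\cR_K$ thus yields $r$ decomposable elements with sum
$\omega_{P_K}$. In the same way, sums converging pointwise to $\cR_K$ yield
tensors of rank at most $r$ converging to $\omega_{P_K}$.

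Finally, for $\omega\in\Lambda^NV$ consider the bilinear form
$\langle\phi\wedge\phi',\omega\rangle$ on
$\Lambda^jV^*\times\Lambda^{N-j}V^*$. Its matrix rank is at most $\binom Nj$
if $\omega$ is decomposable. For $\omega=\omega_P$ it equals
$\binom NjH_j(P)$, by (\ref{eq:pair}) and the surjectivity of $\theta$. Matrix
rank is subadditive and lower semicontinuous, so the second claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:one}}\label{sec:one}

The {\em Waring rank} of $P\in S^NW$ is the least $r$ such that $P$ is a
$\KK$-linear combination of $r$ powers $u^N$ with $u\in W$. Let $\dim W=2$.
Call a form {\em split} if it is a non-zero constant times a product of
pairwise non-proportional linear forms over $\KK$. Sylvester's apolarity lemma
\cite{IK} says that $P$ has Waring rank at most $r$ if and only if $P^\perp$
contains a split form of degree $r$.

\begin{proposition}\label{pr:binary}
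If $\dim W=2$, then over both $\RR$ and $\CC$ the rank of $\omega_P$ equals
the Waring rank of $P$.
\end{proposition}

The proof adapts the substitution method, which was used for ordinary tensor
rank in \cite{CCDJW}. A contraction alone need not remove an alternating term,
so we follow it by a projection.

\begin{proof}
The rank of $\omega_P$ is clearly at most the Waring rank. For the converse we
use induction on $N$, the case $N=1$ being trivial. Let $N\ge2$ and
$\omega_P=\omega_1+\cdots+\omega_r$, with non-zero decomposable terms. If every
support has the form $E\otimes u$, then every term is a multiple of some
$\omega_{u^N}$, and we are done. So assume that the support $U$ of $\omega_1$
does not have this form.

The maps $\epsilon\otimes\mathrm{id}\colon U\to W$, for $\epsilon\in E^*$, form
a linear space. In a linear space of maps of rank at most one, either all
images lie in one line or all kernels contain one hyperplane. The first case is
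excluded by the choice of $U$. The second is excluded because the kernels
intersect in $0$ and $\dim U\ge2$. Hence we can fix $\epsilon$ such that
$\epsilon\otimes\mathrm{id}$ maps $U$ onto $W$. Put $E'=\ker\epsilon$.

Let $\xi\in W^*$ be {\em any} non-zero covector, and put
$\phi=\epsilon\otimes\xi$. Choose $v\in U$ whose image in $W$ spans $\ker\xi$.
Then
\[
\ker\phi=(E'\otimes W)\oplus\KK v.
\]
Contract the decomposition with $\phi$, which takes it into
$\Lambda^{N-1}\ker\phi$. Then project along $v$ onto $E'\otimes W$.

The contraction of $\omega_1$ is zero or has support $U\cap\ker\phi$. This
support contains $v$, so the projection kills the term. The contraction of
$\omega_P$ is a non-zero multiple of the tensor $\omega_{\xi\cdot P}$ formed
with a basis of $E'$, as one checks on the powers $u^N$. The projection leaves
this tensor unchanged. So $\omega_{\xi\cdot P}$ has rank at most $r-1$. By
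induction,
\begin{equation}\label{eq:every}
\text{for every $\xi\ne0$ there is a split $g$ of degree $r-1$ with }
\xi g\in P^\perp.
\end{equation}

Use (\ref{eq:every}) once to get a non-zero form $g_0\in P^\perp$ of degree
$r$. Use it again with a $\xi$ that does not divide $g_0$. If $\xi g$ is split,
we are done. Otherwise $\xi g$ has one double zero on the projective line, its
other zeros are simple, and $g_0$ does not vanish at the double zero. For small
$\tau\ne0$, of a suitable sign if $\KK=\RR$, the perturbation $\xi g+\tau g_0$
separates the double zero into two zeros over $\KK$ and keeps the others
simple. This is a split form of degree $r$ in $P^\perp$.
\end{proof}

Now let $K=\{k\}$. Lemma \ref{lm:gen} gives $\cR_1=\cD(0,1)$ and
$\cR_m=\cD(1,0)$. For $1<k<m$, Lemma \ref{lm:reduce} and Proposition
\ref{pr:binary} reduce {\it(i)} and {\it(ii)} to the Waring ranks of
$u_0^{k-1}u_1^{m-k}$.

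Suppose that $P^\perp$ is generated by two coprime forms, each with a repeated
factor. Then the complex Waring rank of $P$ is the larger of their degrees.
Indeed, below that degree every element of $P^\perp$ is a multiple of one
generator. In that degree the elements have no common zero, so a general one is
split. This applies to the ideal $(\xi_0^k,\xi_1^{m+1-k})$ and proves {\it(i)}.

The real Waring rank of $u_0^{d_0}u_1^{d_1}$ with $d_0,d_1\ge1$ is $d_0+d_1$
\cite{BCG}. This proves {\it(ii)}. Part {\it(iii)} is the case $q=1$ of Theorem
\ref{th:joint}{\it(iii)}, proved below.

For {\it(iv)}, apply the proofs of Lemmas \ref{lm:gen}, \ref{lm:indep} and
\ref{lm:reduce} with no root held fixed. That is, omit the column $f_1$, take
$N=m$ and $\pi=1$, and keep the intervals $(x,\infty)$ and $(0,x)$. The
coefficient of $z_0^jz_1^{m-j}$ in $\kappa\cD(z)$ is then the probability that
exactly $j$ roots exceed $x$. Hence $r_\CC(\cF_k)$ is the rank of $\omega_P$
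for
\[
P=\sum_{j<k}\binom mj u_0^ju_1^{m-j}.
\]
We have $(\xi_1-\xi_0)\cdot P=m\binom{m-1}{k-1}u_0^{k-1}u_1^{m-k}$. So
$P^\perp$ contains the coprime forms $\xi_0^k$ and
$\xi_1^{m+1-k}(\xi_1-\xi_0)$. The quotient by these two forms has a
one-dimensional socle, which is its part of degree $m$. Any larger ideal would
contain all forms of degree $m$, so the two forms generate $P^\perp$. Both have
a repeated factor, and {\it(iv)} follows. \qed

\subsection{Proof of Theorem \ref{th:joint}}\label{sec:joint}

For the upper bound we average over roots of unity, as in \cite{BBT}. Choose
$b$ with $d_b=d$, and let $A$ be the set of $p\ne b$ with $d_p>0$. Put $z_b=1$,
put $z_p=0$ if $d_p=0$, and let $z_p$ run over the $(d_p+1)$th roots of unity
for $p\in A$. This gives $\rho(K)$ points $z$, and
\begin{equation}\label{eq:upper}
\cR_K=\frac1{\rho(K)}\sum_z\Big(\prod_{p\in A}z_p\Big)\cD(z).
\end{equation}
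Indeed, a monomial $\prod z_p^{c_p}$ of degree $N$ survives the averaging only
if $c_p=0$ whenever $d_p=0$, and $c_p\equiv d_p \pmod{d_p+1}$ for $p\in A$. If
$c_{p'}>d_{p'}$ for some $p'\in A$, then
$\sum_{p\in A}c_p\ge N-d+d_{p'}+1>N$, which is impossible. So $c_p=d_p$ for all
$p$.

By Lemma \ref{lm:reduce} and (\ref{eq:hilb}),
\[
r_\CC(\cR_K)\ge\max_jH_j(P_K)\ge\frac1{N+1}\prod_p(d_p+1).
\]
The bound $N+1-d$ is trivial if only one gap is positive. Otherwise
$N-d\ge d$. Map $W$ onto a plane by sending $u_b$ to one basis vector and all
other $u_p$ to the second. This takes $\omega_{P_K}$ to the tensor of a binary
monomial with exponents $d$ and $N-d$. Its rank is $N+1-d$ by
\S\ref{sec:one}. This proves {\it(i)}.

If at most two gaps are positive, then $\rho(K)=N+1-d$. Also, $N+1-d=1$ exactly
when one gap is positive. This proves {\it(ii)}.

For {\it(iii)}, note that $\cR_K$ is a constant multiple of
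$\prod_{p\ne b}\partial_{z_p}^{d_p}\cD(z)$ at the point with $z_b=1$ and the
other coordinates zero. It is therefore a limit of difference quotients that
use $\prod_{p\ne b}(d_p+1)$ values of $\cD$. If $d_b\ge N/2$, then
(\ref{eq:hilb}) shows that $H_{d_b}(P_K)$ equals this number. Lemma
\ref{lm:reduce} gives the matching lower bound. \qed

\subsection{Proof of Theorem \ref{th:large}}\label{sec:large}

The plan comes from the Waring rank bounds of \cite{CCG,RS}. One discards the
terms killed by a derivative, and adds up the increments of a Hilbert function.
Those proofs rely on multiplication by a non-zero-divisor, and an exterior
algebra has none of positive degree. Its place is taken by Lemma
\ref{lm:shadow} below.

Take $\KK=\CC$ and relabel the $u_p$ so that $b=0$. Write $P_K=u_0^{d_0}Q$, and
put
\begin{gather*}
s=\lceil d_0/3\rceil,\qquad h=d_0+1-s,\qquad P'=u_0^{h-1}Q,\\
\delta=e^{-sh/N}+e^{-h(h-1)/(2N)}.
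\end{gather*}
The monomial $P'$ has degree $N-s$ and is proportional to $\xi_0^s\cdot P_K$.
Define a graded ideal $J$ of $\Lambda V^*$ by
$J_j=\theta^{-1}\big(\Lambda^jE^*\otimes(P'^\perp)_j\big)$. Then
\begin{equation}\label{eq:codim}
\dim\big(\Lambda^jV^*/J_j\big)=\binom NjH_j(P').
\end{equation}
Call an $N$-dimensional subspace $U\subset V$ {\em active} if the restrictions
to $U$ of the covectors in $E^*\otimes\xi_0$ span a space of dimension at least
$s$. The algebra $\Lambda V^*$ acts on $\Lambda U^*$ by restriction and
multiplication.

\begin{lemma}\label{lm:shadow}
Let $U_1,\ldots,U_r$ be active, let $0\le j\le N-h$, and let $\cC$ be a
subspace of $\bigoplus_\nu\Lambda^jU_\nu^*$. Let $J_h\cC$ be the span of all
products of an element of $J_h$ with an element of $\cC$. Then
\[
\frac{\dim J_h\cC}{\binom N{j+h}}\ge\frac{\dim\cC}{\binom Nj}-r\delta.
\]
\end{lemma}

\begin{proof}
We pass to leading monomials, as is usual for exterior algebras \cite{AHH},
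and then count as in the proof of the local LYM inequality.

{\em Leading sets.} Regard $(i,p)$ as a box in row $i$ and column $p$. Attach
to it the covector $\epsilon_i\otimes\xi_p$ and the weight $w=i+Np$. Different
boxes have different weights. Fix one of the subspaces $U=U_\nu$. Go through
the boxes by increasing weight, and select a box if its covector, restricted
to $U$, is independent of those already selected. The selected set $\Gamma$
has $N$ boxes, and at least $s$ of them lie in column $0$. On $U$, the covector
of an unselected box is a combination of selected covectors of strictly smaller
weight.

The subsets of $\Gamma$ index a monomial basis of $\Lambda U^*$. Order them
lexicographically by the pair $\big(\sum w,\sum2^w\big)$, summing over their
boxes. The {\em leading set} of a non-zero element is the largest set that
occurs in it. The pair is additive on disjoint unions. So if two elements have
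disjoint leading sets $F$ and $T$, their product has leading set $F\cup T$.

{\em Good sets.} Call an $h$-element set $T\subset\Gamma$ {\em good} if it is
the leading set of the restriction to $U$ of an element of $J_h$. Let
$\phi_T\in\Lambda^hV^*$ be the product of the covectors of $T$. Each of the
following conditions makes $T$ good.
\begin{itemize}
\item $T$ has two boxes in one row. Then $\theta(\phi_T)=0$.
\item $T$ lies in column $0$. Then $\phi_T\in J_h$, because
$\xi_0^h\in P'^\perp$.
\item $T$ contains $(i,p)$ and $(i',p')$, with $i\ne i'$, $p\ne p'$ and
$(i,p')\notin\Gamma$. Let $\phi'$ arise from $\phi_T$ by replacing these two
boxes with $(i,p')$ and $(i',p)$. Then $\theta(\phi_T-\phi')=0$. The replacement
preserves the total weight, but $(i,p')$ is unselected. So only sets of smaller
total weight than $T$ occur in the restriction of $\phi'$.
\end{itemize}
Therefore a set $T$ that is not good has one of two properties:
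\begin{itemize}
\item[(a)] it lies in a single column other than column $0$;
\item[(b)] its boxes lie in distinct rows, and each of these rows contains at
least two boxes of $\Gamma$.
\end{itemize}
Draw $T$ uniformly from $\Gamma$, one box at a time. Property (a) has
probability at most $(1-s/N)^h\le e^{-sh/N}$. If the first $l$ boxes satisfy
(b), their rows contain at least $2l$ boxes of $\Gamma$. The next box avoids
these rows with probability at most $(N-2l)/(N-l)\le e^{-l/N}$. So (b) has
probability at most $e^{-h(h-1)/(2N)}$. Thus $T$ is good with probability at
least $1-\delta$.

{\em Counting.} To a non-zero element of the direct sum assign the pair
$(\nu,F)$, where $\nu$ is the index of its last non-zero component and $F$ is
the leading set of that component. The dimension of a subspace equals the
number of pairs assigned to its elements. Let $\cL_\nu$ and $\cL'_\nu$ be the
families of sets that occur with the index $\nu$ for $\cC$ and for $J_h\cC$,
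respectively. If $F\in\cL_\nu$, and $T$ is good for $U_\nu$ and disjoint from
$F$, then $F\cup T\in\cL'_\nu$.

Choose uniformly a pair $(F,T)$ of disjoint sets of sizes $j$ and $h$ among the
boxes selected for $U_\nu$. Each of $F$, $T$ and $F\cup T$ is uniformly
distributed among the sets of its size. Hence
\[
\frac{|\cL'_\nu|}{\binom N{j+h}}\ge\Pr(F\in\cL_\nu\text{ and $T$ is good})
\ge\frac{|\cL_\nu|}{\binom Nj}-\delta.
\]
Summing over $\nu$ proves the lemma.
\end{proof}

Now let $\omega_{P_K}=\omega_1+\cdots+\omega_r$, with non-zero decomposable
terms having supports $U_\nu$. Consider restriction to the active supports
only:
\[
\res\colon\Lambda V^*\to\bigoplus_{U_\nu\text{ active}}\Lambda U_\nu^*.
\]
We claim that $\ker(\res)\subset J$. Let $\phi\in\ker(\res)$ have degree $j$.
If $j>N-s$, then $J_j=\Lambda^jV^*$ and there is nothing to prove. Otherwise
take any $\eta\in\Lambda^s(E^*\otimes\xi_0)$ and $\phi'\in\Lambda^{N-s-j}V^*$.
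The form $\phi$ vanishes on the active supports, and $\eta$ vanishes on the
others. So $\langle\phi\wedge\eta\wedge\phi',\omega_{P_K}\rangle=0$. The
elements $\theta(\eta\wedge\phi')$ span
$\Lambda^{N-j}E^*\otimes\xi_0^s\,S^{N-s-j}W^*$. By (\ref{eq:pair}),
$\theta(\phi)$ lies in $\Lambda^jE^*\otimes(\xi_0^s\cdot P_K)^\perp$. This
proves the claim.

For $0\le j\le N$ put $\cC_j=\res(\Lambda^jV^*)$ and
$c_j=\dim\cC_j/\binom Nj$, so that $c_j\le r$. The claim and (\ref{eq:codim})
give
\[
c_j=H_j(P')+\frac{\dim\res(J_j)}{\binom Nj}.
\]
Since $J$ is an ideal, $\res(J_{j+h})$ contains $J_h\cC_j$. Lemma
\ref{lm:shadow} now yields
\[
c_{j+h}\ge H_{j+h}(P')+c_j-r\delta\qquad(0\le j\le N-h).
\]
Start from $c_0\ge H_0(P')$ and iterate $\lfloor N/h\rfloor$ times. We obtain
\[
r\Big(1+\frac{N\delta}h\Big)\ge\sum_{h\mid j}H_j(P')=\prod_{p\ne0}(d_p+1).
\]
The last equality holds because each divisor of $Q$ can be multiplied by
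exactly one of $1,u_0,\ldots,u_0^{h-1}$ to get a degree divisible by $h$.

For $d_0\ge2$ we have $s\ge d_0/3$, $h>2d_0/3$ and
$h-1=\lfloor2d_0/3\rfloor\ge d_0/2$. Hence $\delta\le2e^{-d_0^2/(6N)}$ and
$h\ge2$. Together with Lemma \ref{lm:reduce}, this proves (\ref{eq:large}).

Suppose that $d^2\ge6(q+1)m\log m$, which forces $d\ge2$. Since $N<m$ and
$\rho(K)\le m^q$, we get $Ne^{-d^2/(6N)}\le m^{-q}\le1/\rho(K)$. Taking $d_b=d$
in (\ref{eq:large}) gives $r_\CC(\cR_K)>\rho(K)-1$. By (\ref{eq:upper}),
$r_\CC(\cR_K)=\rho(K)$.

Finally, let $L=\lceil\sqrt{6(q+1)m\log m}\,\rceil$. For fixed $q$ and large
$m$, exactly $\binom{m-(q+1)L}q$ of the $\binom mq$ sets $K$ have all gaps at
least $L$. The ratio tends to $1$. \qed

\subsection{Proof of Theorem \ref{th:conj}}\label{sec:conjproof}

Lemma \ref{lm:gen} gives
\begin{equation}\label{eq:top}
\cR_1=\det\big(f(x,\lambda_i),B_{1,1}(\lambda_i),\ldots,B_{m-1,1}(\lambda_i)\big),
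\end{equation}
where $B_{j,1}(y)=\int_0^x(x-t)^jf(t,y)\,dt$. It remains to identify the
columns. For integers $c,j\ge0$ put
\[
g_{c,j}(x,y)=\frac1{2\pi\mathrm{i}}\oint_{|\sigma|=2}\Phi_{c,j}\,d\sigma,
\qquad
\Phi_{c,j}=\frac{e^{x\sigma+y/\sigma}\,\sigma^{j-c-1}}{(\sigma-1)^j}.
\]
Expanding the exponential gives $g_{c,0}=(x^c/c!)\,\hyp{c+1}{xy}$. Since
$\operatorname{Re}(1-1/\sigma)>0$ on the contour, we also have
$g_{c,1}=e^y\int_y^\infty e^{-t}g_{c,0}(x,t)\,dt$.

The contour integrals of $\partial_\sigma(\sigma\Phi_{c,1})$ and
$\partial_\sigma\Phi_{c,j}$ vanish. For $c\ge1$ this gives, respectively,
\begin{align*}
g_{c,2}&=x\,g_{c-1,0}+y\,g_{c,0}+(x-y-c+1)\,g_{c,1},\\
j\,g_{c,j+1}&=\big(-y\,\partial_y^2-(c-j+1)\,\partial_y+x+j\big)\,g_{c,j}.
\end{align*}
Hence $G_{c,j}=c!\,(j-1)!\,x^{-c}g_{c,j}$ for all $j\ge2$.

For $j\ge1$ we have $\partial_x(e^{-x}g_{a+j,j})=e^{-x}g_{a+j-1,j-1}$. Also
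$g_{a+j,j}(0,y)=0$, because the integrand is then $O(\sigma^{-2})$ at infinity.
Starting from $a!\,e^{-x}g_{a,0}=f(x,y)$ and integrating $j$ times in $x$, we
get for $j\ge2$
\[
B_{j-1,1}(y)=a!\,(j-1)!\,e^{-x}g_{a+j,j}(x,y)
=\frac{x^{a+j}e^{-x}}{(a+1)_j}\,G_{a+j,j}(x,y).
\]
Substitute this in (\ref{eq:top}). The scalar factors multiply to
\[
x^ae^{-x}\prod_{j=2}^m\frac{x^{a+j}e^{-x}}{(a+1)_j}=C(x),
\]
since $\prod_{j=1}^m(a+1)_j=\prod_{k=1}^m(n-k+1)^k$. \qed

\begin{remark}
The holonomic system of \cite[Theorem 2.1]{VT} does not distinguish $\ell_1$
from the other roots. It is built from the operators
$\cT_1=y\partial_y^2+(a+1)\partial_y-x$ and
$\cT_j=(\partial_y-1)\cT_1-j\partial_y$ for $j\ge2$. It annihilates every
determinant whose $j$th column is killed by $\cT_j$ for each $j$. From
$\cT_1f(t,y)=(t-x)f(t,y)$ and $(\partial_t+1)\partial_yf=f$ we get
\[
(x-t)^{j-1}\,\cT_jf(t,y)=\partial_t\big((x-t)^j\,\partial_yf(t,y)\big)
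\qquad(j\ge2).
\]
The boundary terms vanish at $t=0,x,\infty$. So for $q=1$ the system
annihilates $\cD(z)$ for all $z$, and hence all of $\cR_1,\ldots,\cR_m$.
\end{remark}

\section{Shortest formulas for $m\le5$}\label{sec:small}

\subsection{Single roots}

For $m=4$, a shortest formula for the second root is
\[
\cR_2=\tfrac12\cD(1,1)-\tfrac12\cD(-1,1)-\cD(1,0).
\]
Two determinants suffice in the limit, since $\cR_2$ is the derivative of
$\cD(\tau,1)$ at $\tau=0$. The real and complex counts first differ for the
middle root with $m=5$:
\[
\cR_3=\tfrac13\sum_{\zeta^3=1}\zeta\,\cD(\zeta,1)
=\tfrac12\cD(1,1)+\tfrac12\cD(-1,1)-\cD(0,1)-\cD(1,0).
\]
By Theorem \ref{th:one}, the first sum is shortest over $\CC$ and the second is
shortest over $\RR$.

\subsection{Joint densities}

\begin{proposition}
If $m\le5$, then $r_\CC(\cR_K)=\rho(K)$ for every $K$.
\end{proposition}

\begin{proof}
The only case with three positive gaps is $m=5$, $K=\{2,4\}$. Here
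$P_K=u_0u_1u_2$, $\rho(K)=4$ and $\dim V=9$. Suppose that $\omega_{P_K}$ is a
sum of three decomposable terms. Choose a non-zero covector
$\phi=\sum_i\epsilon_i\otimes\eta_i$ whose contraction kills two of them, and
assume without loss of generality that $\eta_1\ne0$. Contract with $\phi$ and
project along $e_1\otimes W$. It follows that the tensor
$\omega_{\eta_1\cdot P_K}$, formed with $e_2,e_3$, is decomposable. But
$\eta_1\cdot P_K$ is a non-zero quadratic form with zero diagonal, so
$H_1(\eta_1\cdot P_K)\ge2$. This contradicts the matrix rank bound in the proof
of Lemma \ref{lm:reduce}.
\end{proof}

We do not know whether $r_\CC(\cR_K)=\rho(K)$ for all $m$ and $K$. The
remaining cases have at least three positive gaps, the least of them below
$\sqrt{6(q+1)m\log m}$. For example, take the roots of even index when
$m=2q+1$. Lemma \ref{lm:reduce} and (\ref{eq:upper}) give
\[
\binom{q+1}{\lfloor(q+1)/2\rfloor}\le r_\CC\big(\cR_{\{2,4,\ldots,2q\}}\big)\le2^q.
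\]
So this density needs exponentially many determinants, but the exact number is
left open for $q\ge3$.

\end{document}
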